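# The Worst-Case List Decoding Radius of Locally Repairable and Partial MDS Codes over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzbaur and Wachter-Zeh showed that locality can permit list decoding beyond the Johnson radius. We determine how far this guarantee extends when the repair sets are disjoint and of equal size, the locality divides the dimension, and the alphabet is unrestricted. For a fixed number of repair sets, we find the relative radius at which the worst-case list size jumps from bounded to superpolynomial. For distance-optimal locally repairable codes it is the known radius in its refined form. For partial MDS codes it is a new radius, which can be considerably larger. At constant local rate, polynomial lists at a fixed relative gap beyond the Johnson radius can be guaranteed only for $O(\log n)$ repair sets. We also find the threshold for local codes that are list decodable beyond their own Johnson radius. The upper bounds are combinatorial, and the matching codes are non-explicit and use fields of exponential size.

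## I. Introduction

A storage system should be able to replace a failed server by contacting only a few others. Locally repairable codes (LRCs) achieve this by splitting the $n$ positions into $\mu$ repair sets of size $n_l$, each carrying a code of distance $\rho$. Their global distance $d$ obeys a Singleton-like bound [1], [2], which is met by the Tamo–Barg codes [3]. Partial MDS (PMDS) codes [4] also meet it, and they correct every erasure pattern that the locality allows.

Every code has small lists below its Johnson radius $\tau_J$ [5]. Holzbaur and Wachter-Zeh [6] proved that LRCs with constant $\mu$ and $d<\mu\rho$ have polynomial lists up to the larger radius $\tau_g=d\tau_l/\rho$, where $\tau_l$ is the local Johnson radius. The journal version [7] gives an alphabet-dependent form, a refinement by rounding, and a probabilistic decoder for interleaved PMDS codes. We know of no matching lower bound.

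Without locality, the Johnson radius is tight for nonlinear codes [8], for binary linear codes [9], and for some Reed–Solomon (RS) codes of special rates in small characteristic [10], [11]. Over large prime fields, on the other hand, constant-rate RS codes and their Tamo–Barg subcodes can be list decoded almost up to their distance [12]. Particular LRCs can therefore go well beyond $\tau_g$. This paper determines what locality itself guarantees:

- **Optimal LRCs.** For constant $\mu$, the refined radius of [6], [7] cannot be increased by $\varepsilon n$ for any fixed $\varepsilon>0$. When $\rho\mid d$, this applies to $\tau_g$ itself.
- **PMDS codes.** For constant $\mu$, lists stay bounded up to $\varepsilon n$ below a new radius $\tau_P$, which is tight in the same sense. For large $n_l$ and $\mu$, it approaches $\frac d2(1+\sqrt{\rho/n_l})$ if $\sqrt{\rho/n_l}+\sqrt{k/n}\ge1$, and $n-\sqrt{nk}$ otherwise. Here $k$ is the dimension.
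- **Many repair sets.** At constant local rate and with $\mu=\omega(\log n)$, even linear PMDS codes can have superpolynomial lists at radius $\tau_J+\varepsilon n$.
- **Stronger local codes.** For constant $\mu$, we find the threshold for each local list decoding radius bounded away from capacity.

These are worst-case statements about classes of codes, under the conventions of Section II. The lower bounds use fields of characteristic two with more than $2^n$ elements. We do not give an efficient decoder for the radius $\tau_P$.

## II. Preliminaries

### A. Notations and Definitions

Let $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A code $\mathcal C\subseteq\Sigma^n$ has dimension $k$ if $|\mathcal C|=|\Sigma|^k$. Its restriction to $H\subseteq[n]$ is $\mathcal C_H$, and $\ell(\mathcal C,t)$ is the largest number of codewords at distance at most $t$ from one word.

An *$\alpha$-array code* is an $\mathbb F_q$-linear code over the alphabet $\mathbb F_q^\alpha$. For $\alpha=1$ this is an ordinary linear code. The symbol $\dim$ always means dimension over $\mathbb F_q$.

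For real $0<D\le M$, the Johnson radius is
$$J(M,D)=M-\sqrt{M(M-D)}=\frac{D}{1+\sqrt{1-D/M}}.$$
It increases in $D$, decreases in $M$, and satisfies $J(mM,mD)=mJ(M,D)$.

### B. Locally Repairable and Partial MDS Codes

As in [6], let $n_l=r+\rho-1$ with $\rho\ge2$, partition $[n]$ into repair sets $H_1,\dots,H_\mu$ of size $n_l$, and assume $r\mid k$ and $r\le k\le\mu r$. Put
$$m_0=\mu-\tfrac kr+1,\qquad h=\mu r-k=(m_0-1)r,\qquad d=(m_0-1)n_l+\rho .$$
Thus $h$ is the number of global parities and $d$ is the Singleton-like bound. We write $\tau_J=J(n,d)$ and $\tau_l=J(n_l,\rho)$.

**Definition 1.** A code of dimension $k$ is an *optimal LRC* if it has distance $d$ and every local code $\mathcal C_{H_j}$ has distance at least $\rho$. It is a *PMDS code* if its local codes are MDS of dimension $r$, and deleting any $\rho-1$ positions from each repair set leaves a code of dimension $k$ and distance $h+1$.

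The *excess* of $E\subseteq[n]$ is
$$\operatorname{ex}(E)=\sum_{j=1}^{\mu}\big(|E\cap H_j|-\rho+1\big)^+ .$$
The deletion condition says exactly that any two distinct codewords differ on a set of excess greater than $h$. Moreover,
$$|E|<d\quad\Longrightarrow\quad \operatorname{ex}(E)\le h. \tag{1}$$
Indeed, if fewer than $m_0$ terms of the sum are positive, it is at most $(m_0-1)r=h$. Otherwise it is at most $d-1-m_0(\rho-1)=h$. In particular, PMDS codes are optimal LRCs.

## III. List Decoding of LRCs and PMDS Codes

### A. Decoding Radius

Two distinct codewords of an optimal LRC differ in at least $m_0$ repair sets. If they differ in exactly $m$, their distance is at least
$$d_m=\begin{cases}\max\{m\rho,\ d\}&\text{for optimal LRCs},\\ \max\{m\rho,\ h+1+m(\rho-1)\}&\text{for PMDS codes}.\end{cases} \tag{2}$$
For $m\ge m_0$, the ratio $d_m/m$ is non-increasing and $d_m\le mn_l-r+1$. Define
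$$\tau^*=\min_{m_0\le m\le\mu}J(mn_l,d_m). \tag{3}$$
We write $\tau^*=\tau_L$ for optimal LRCs and $\tau^*=\tau_P$ for PMDS codes. Statements about "the class" apply to either one.

We use the following averaged form of the Johnson bound.

**Lemma 1.** *Let $\mathcal L$ be a nonempty set of words of length $M$ within distance $t<J(M,D)$ of a word $w$. If two independent uniform members of $\mathcal L$ have expected distance at least $D(1-p)$, then $p\ge(1-t/J(M,D))^2$.*

*Proof:* Let $x_i$ be the fraction of $\mathcal L$ that differs from $w$ in position $i$, so that $\sum_i x_i\le t$. The two members differ in position $i$ with probability at most $2x_i-x_i^2$. By concavity, their expected distance is at most $f(t)$, where $f(x)=2x-x^2/M$. With $z=J(M,D)\le M$ we have $f(z)=D$. Hence
$$p\ge\frac{f(z)-f(t)}{f(z)}=\Big(1-\frac tz\Big)\Big(1-\frac t{2M-z}\Big)\ge\Big(1-\frac tz\Big)^2. \qquad\blacksquare$$

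For a code of distance at least $D$, one may take $p=1/|\mathcal L|$.

**Theorem 1 (Upper Bound).** *Every code $\mathcal C$ in the class, linear or not, satisfies*
$$\ell(\mathcal C,t)\le(1-t/\tau^*)^{-2k/r}\qquad\text{for }0\le t<\tau^*.$$

*Proof:* Fix a ball of radius $t$ that contains a codeword. Let $B_m$ be the largest size of a set of codewords in the ball that coincide outside some $m$ repair sets. Then $B_{m_0-1}=1$, and $B_\mu$ is the number of codewords in the ball.

Let $m\ge m_0$, and draw $c,c'$ independently and uniformly from a set attaining $B_m$. On each of its $m$ repair sets, they coincide with probability at most $B_{m-1}/B_m$. If they differ in $m'$ repair sets, their distance is at least $m'd_m/m$, because $d_m/m$ is non-increasing. Their expected distance is therefore at least $d_m(1-B_{m-1}/B_m)$. Lemma 1, applied to these $mn_l$ positions, gives
$$B_m\le\Big(1-\frac{t}{J(mn_l,d_m)}\Big)^{-2}B_{m-1}. \tag{4}$$
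Multiplying over the $k/r$ values of $m$ proves the claim. $\blacksquare$

The radius $\tau_L$ is not new: apart from the rounding of $\tau_l$, it is the refined radius of [7, Rem. 7]. The term in (3) equals $J(mn_l,d)$ for $m\le d/\rho$ and $m\tau_l$ for $m\ge d/\rho$. Hence $\tau_L=\tau_J$ if $d\ge\mu\rho$, in which case [6] also sets $\tau_g=\tau_J$. Otherwise
$$\tau_g\le\tau_L<\tau_g+\tau_l,\qquad\text{with }\tau_L=\tau_g\text{ if }\rho\mid d.$$

PMDS codes gain because $d_m$ grows with every additional repair set. For all parameters,
$$\tau_P>\frac{d-\rho}{2}\left(1+\sqrt{\frac{\rho-1}{n_l}}\right). \tag{5}$$
To see this, let $m$ attain the minimum in (3), write $\tau_P=mn_lx$, and put $z=\sqrt{(\rho-1)/n_l}$. Since $d_m=mn_l(2x-x^2)$,
$$(d-\rho)(1-z^2)=h<mn_l(2x-x^2-z^2)\le2\tau_P(1-z).$$

**Example 1.** Table I compares the radii for fixed $\mu$ and $n_l\to\infty$. Its first row scales Example 1 of [6]. In the last row, $\tau_g$ gives no gain over the Johnson radius, while $\tau_P$ exceeds it by more than a quarter.

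*Table I. Normalized radii.*

| $\mu$ | $k/r$ | $\rho/n_l$ | $\tau_J/n$ | $\tau_g/n$ | $\tau_L/n$ | $\tau_P/n$ |
|---|---|---|---|---|---|---|
| 3 | 2 | 2/3 | 0.333 | 0.352 | 0.395 | 0.395 |
| 12 | 9 | 1/2 | 0.158 | 0.171 | 0.171 | 0.215 |
| 16 | 13 | 1/4 | 0.107 | 0.109 | 0.109 | 0.141 |
| 10 | 7 | 1/4 | 0.178 | 0.178 | 0.178 | 0.226 |

### B. Asymptotic Behavior

Let $n_l,\mu\to\infty$ with $d/n\to\delta$ and $\rho/n_l\to\delta_l$, both in $(0,1)$. The rate tends to $R=(1-\delta)(1-\delta_l)$, and (3) becomes a minimum over $y=m/\mu\in[\delta,1]$.

For optimal LRCs, the minimum is at $y=\min\{1,\delta/\delta_l\}$, and
$$\frac{\tau_L}{n}\to\frac{\delta}{1+\sqrt{1-\max\{\delta,\delta_l\}}}. \tag{6}$$
This is the curve found in [6].

For PMDS codes, we minimize $J(y,\,y\delta_l+\delta(1-\delta_l))$. Write this quantity as $xy$. Then $y(2x-x^2-\delta_l)=\delta(1-\delta_l)$, so
$$xy=\frac{\delta(1-\delta_l)}{2-x-\delta_l/x},\qquad 1-\sqrt R\le x\le1.$$
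The minimum is at $x=\max\{\sqrt{\delta_l},\,1-\sqrt R\}$, which gives
$$\frac{\tau_P}{n}\to\begin{cases}\dfrac\delta2\big(1+\sqrt{\delta_l}\big)&\text{if }\sqrt{\delta_l}+\sqrt R\ge1,\\[2mm] 1-\sqrt R&\text{otherwise.}\end{cases} \tag{7}$$
The minimizer has $y>\delta$, so that $y\delta_l+\delta(1-\delta_l)>\max\{y\delta_l,\delta\}$. Thus (7) is always strictly larger than (6). In its second case, (7) is the Johnson radius of an MDS code of the same rate, although the PMDS code has smaller distance.

## IV. Codes with Large Lists

We first construct a small linear code with a large list. We then enlarge it to an optimal LRC or a PMDS code, which preserves the list.

### A. Completing a Subcode

The enlargement uses the greedy argument behind the Gilbert–Varshamov bound.

**Lemma 2.** *Let $U,W_1,\dots,W_P$ be subspaces of a finite $\mathbb F_q$-space $W$, where $P\ge1$, $\dim W_i\le g$ and $U\cap W_i=\{0\}$. Then some subspace $C\supseteq U$ of $W$ meets every $W_i$ trivially and has $\dim C\ge\dim W-g-\lfloor\log_qP\rfloor$.*

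*Proof:* Choose $C\supseteq U$ maximal among the subspaces meeting every $W_i$ trivially. A vector outside all the spaces $C+W_i$ could be added to $C$. These spaces therefore cover $W$, so $q^{\dim W}\le Pq^{\dim C+g}$. $\blacksquare$

**Lemma 3.** *Let $q>2^n$. Let $\mathcal U$ be an $\alpha$-array code of length $n$ whose words have weight $0$ or at least $\rho$ on each repair set.*

1. *If all nonzero words have weight at least $d$, then $\mathcal U$ lies in an $\alpha$-array optimal LRC.*
2. *If all nonzero words have support of excess greater than $h$, then $\mathcal U$ lies in an $\alpha$-array PMDS code.*

*Any $\alpha$-array MDS codes $\mathcal D_j\supseteq\mathcal U_{H_j}$ of distance $\rho$ can be prescribed as the local codes.*

*Proof:* Such codes $\mathcal D_j$ exist by Lemma 2, applied to $\mathcal U_{H_j}$ and the spaces of words supported on $\rho-1$ given positions of $H_j$. Here $g=\alpha(\rho-1)$ and $P\le 2^{n_l}<q$.

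Let $W=\bigoplus_j\mathcal D_j$, and let $W_E$ consist of the words of $W$ supported in $E$. The Singleton bound on each repair set gives $\dim W_E\le\alpha\operatorname{ex}(E)$. Let $\mathcal E$ consist of the sets with $|E|<d$ in case 1, and of those with $\operatorname{ex}(E)\le h$ in case 2. For $E\in\mathcal E$ we have $\mathcal U\cap W_E=\{0\}$ and, using (1), $\dim W_E\le\alpha h$.

Lemma 2 now gives $\mathcal U\subseteq\mathcal C\subseteq W$ with $\dim\mathcal C\ge\alpha(\mu r-h)=\alpha k$, such that no nonzero codeword is supported in a member of $\mathcal E$. This is the required distance or excess condition.

Any union of $m_0-1$ repair sets belongs to $\mathcal E$. So $\mathcal C$ projects injectively into the sum of any $k/r$ of the $\mathcal D_j$, a space of dimension $\alpha k$. Hence $\dim\mathcal C=\alpha k$ and $\mathcal C_{H_j}=\mathcal D_j$ for all $j$. $\blacksquare$

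### B. The Seed Code

The next lemma combines two known ideas. One is the locally dense codes of Dumer, Micciancio and Sudan [13], in the BCH form used by Khot [14]. The other is the transformation of Hamming distances by sparse random parities, as in [15].

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $\nu>0$ and $M_0$ such that the following holds. Let $M\ge M_0$ and $b\ge1$ be integers, let $0<D\le M$, and let $q\ge2^M$ be a power of two. Then there is a $b$-array code $\mathcal S$ of length $M$ and distance at least $D$, with $\dim\mathcal S\le\varepsilon bM$ and*
$$\ell\big(\mathcal S,\ J(M,D)+\varepsilon M\big)\ge2^{\nu\min\{M,\,(bM)^\nu\}}.$$

*Proof:* Put $\gamma=\varepsilon^2/9$ and $\nu=\gamma^3/4$, and take $M_0$ large in terms of $\gamma$. If $D/M\ge1-5\gamma$, the stated radius is at least $M$, and the repetition code works. Otherwise let
$$a=\sqrt{1-D/M-5\gamma}\in(0,1).$$

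*Step 1: a dense coset.* Let $K$ be the largest power of two not exceeding $\min\{\gamma bM,M^{1/\gamma}\}$, and put
$$s=\Big\lfloor\min\Big\{K^\gamma,\frac{\gamma^2M}{2\ln K}\Big\}\Big\rfloor,\qquad u=\lfloor(1-2\gamma)s\rfloor .$$
For large $M_0$ we have $K\ge4$ and $s\ge1$. Also $(2-4\gamma)s<2u+2\le2s$.

Consider the binary vectors $(v_x)_{x\in\mathbb F_K}$ satisfying $\sum_xv_x=0$ and $\sum_xv_xx^{2i-1}=0$ for $1\le i\le u$. They form an extended BCH code of distance at least $2u+2$. Its $\mathbb F_q$-span $\mathcal B\subseteq\mathbb F_q^K$ has the same distance, as one sees by expanding in a basis of $\mathbb F_q$ over $\mathbb F_2$.

There are at least $(K/s)^s\ge K^{(1-\gamma)s}$ binary vectors of weight $s$, and they have at most $K^u$ syndromes. So a set $V$ of at least $K^{\gamma s}$ of them lies in one coset of $\mathcal B$. Since $K^\gamma\ge\frac\gamma2\min\{(bM)^\gamma,M\}$,
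$$\ln|V|\ge\frac\gamma2\min\Big\{K^\gamma,\frac{\gamma^2M}{2}\Big\}\ge\nu\min\{M,(bM)^\nu\}.$$

*Step 2: sampling coordinates.* Choose $T_1,\dots,T_M\subseteq\mathbb F_K$ by omitting each element from each set independently with probability $a^{1/s}$. A given set of size $s$ is disjoint from $T_i$ with probability $a$. For a set of size $2u+2$, this probability is at most
$$a^{2-4\gamma}\le a^2+4\gamma a\ln(1/a)\le a^2+2\gamma .$$
There are at most $2K^{2s}\le2e^{\gamma^2M}$ sets of these two sizes. By Hoeffding's inequality, a one-sided deviation of $\gamma M$ has probability at most $e^{-2\gamma^2M}$. We can therefore fix the $T_i$ so that

- every set of size $s$ is disjoint from at least $(a-\gamma)M$ of them;
- every set of size at least $2u+2$ is disjoint from at most $(a^2+3\gamma)M$ of them.

*Step 3: compression.* Let $\phi_i:\mathbb F_q^K\to\mathbb F_q^b$ be independent uniformly random linear maps of the coordinates in $T_i$, and let $\phi=(\phi_1,\dots,\phi_M)$. Fix a nonzero $v\in\mathcal B$. If $T_i$ meets its support, then $\phi_i(v)=0$ with probability $q^{-b}$. This happens for at least $2\gamma M$ such indices with probability at most $2^Mq^{-2\gamma bM}$.

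Since $|\mathcal B|\le q^{\gamma bM}$ and $q>2^{1/\gamma}$, some $\phi$ avoids this event for all $v$. Every nonzero $v\in\mathcal B$ then has an image of weight at least $(1-a^2-5\gamma)M=D$. Thus $\phi$ is injective on $\mathcal B$, and $\mathcal S=\phi(\mathcal B)$ has the required distance and dimension.

Fix $v_0\in V$. The codewords $\phi(v_0-v)$, $v\in V$, are distinct. The distance of each from $\phi(v_0)$ is the weight of $\phi(v)$, which is at most
$$(1-a+\gamma)M\le J(M,D)+(\sqrt{5\gamma}+\gamma)M\le J(M,D)+\varepsilon M.\qquad\blacksquare$$

### C. Lower Bound on the List Size

The seed can be repeated inside several repair sets, or it can be spread across them with one symbol per set. These placements give the two parts of the main theorem.

**Theorem 2 (Lower Bound).** *For every $\varepsilon\in(0,1)$ there are $\nu>0$ and $M_0$ such that the following holds for all parameters as in Section II-B, all $\alpha\ge1$, and all powers of two $q>2^n$.*

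*(a) If $n_l\ge M_0$, the class contains an $\alpha$-array code $\mathcal C$ with*
$$\ell(\mathcal C,\tau^*+\varepsilon n)\ge2^{\nu\min\{n_l,\,(\alpha n_l)^\nu\}}.$$

*(b) If $\mu\ge M_0$, there is an $\alpha$-array PMDS code $\mathcal C$ with*
$$\ell(\mathcal C,\tau_J+\varepsilon n)\ge2^{\nu\min\{\mu,\,(\alpha r\mu)^\nu\}}.$$

*Proof:* (a) Let $m$ attain the minimum in (3). Take $\mathcal S$ from Lemma 4 with $M=n_l$, $b=\alpha$ and $D=d_m/m$. Form $\mathcal U$ by writing the same word of $\mathcal S$ on each of $H_1,\dots,H_m$, and zero elsewhere.

A nonzero word of $\mathcal U$ has weight at least $d_m/m\ge\rho$ on each of these sets. For optimal LRCs, its total weight is at least $d_m\ge d$. For PMDS codes, its support has excess at least $d_m-m(\rho-1)>h$. Lemma 3 therefore extends $\mathcal U$ to a code in the class. Repeating the center of the seed's list in the same way gives a ball that contains the whole list and has radius
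$$mJ(n_l,d_m/m)+\varepsilon mn_l\le\tau^*+\varepsilon n .$$

(b) Put $\eta=\varepsilon^2/8$, $r'=\lceil\eta r\rceil$ and $D=m_0/(1-\eta)$. For $\mu\ge1/\eta$,
$$\frac dn>\frac{m_0-1}{\mu}\ge(1-\eta)\frac D\mu-\eta .$$
If $D>\mu$, then $d/n>1-2\eta$, and so $\tau_J+\varepsilon n\ge n$. In that case any PMDS code works, and Lemma 3 with $\mathcal U=\{0\}$ provides one.

Otherwise $D/\mu<d/n+2\eta$. Apply Lemma 4 with accuracy $\varepsilon/2$, $M=\mu$ and $b=\alpha r'$. Form $\mathcal U$ by encoding the $j$-th symbol of each seed word onto $H_j$ with $\alpha$ interleaved $[n_l,r']$ RS codes.

A nonzero symbol produces weight at least $n_l-r'+1\ge\rho$. It contributes at least $r-r'+1>(1-\eta)r$ to the excess. Every nonzero word thus has excess greater than $D(1-\eta)r=m_0r>h$, and Lemma 3 extends $\mathcal U$ to a PMDS code. The encoded list lies within distance
$$n_lJ(\mu,D)+\varepsilon n/2\le\tau_J+\sqrt{2\eta}\,n+\varepsilon n/2=\tau_J+\varepsilon n$$
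of the encoded center. Since $r'\ge\eta r$, multiplying the constant $\nu$ of Lemma 4 by $\eta$ gives the stated list size. $\blacksquare$

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and either class, and let $n\to\infty$.*

1. *Let $\mu$ be fixed. At radius $\tau^*-\varepsilon n$, all codes in the class have bounded lists. At radius $\tau^*+\varepsilon n$, some linear codes in the class have lists of size $2^{n^{\Omega(1)}}$, and some array codes with $\alpha=n^{O(1)}$ have lists of size $2^{\Omega(n)}$.*
2. *Let $r/n_l\ge\varepsilon$ and $\tau_J+\varepsilon n\le t\le\tau^*-\varepsilon n$. The largest list size at radius $t$ in the class is $2^{\Theta(\mu)}$ as $\mu\to\infty$. The largest list size among its linear codes is polynomial in $n$ if and only if $\mu=O(\log n)$.*

*Proof:* Theorem 1 gives the upper bound $\varepsilon^{-2\mu}$ in both parts. For the lower bounds, use Theorem 2 with $\alpha=1$ and with $\alpha=\lceil n^{1/\nu}\rceil$. In part 2, note that $r\mu\ge\varepsilon n$. $\blacksquare$

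**Remark 1 (Constant field size).** Fix $\mu$, and let $r/n_l$ be bounded away from zero. Then Theorem 2(a) holds over every sufficiently large constant field of characteristic two, provided the dimension may drop to $k-2n/\log_2q$. The distances (2) are retained. Indeed, $D/M\le1-(r-1)/n$, so for small $\varepsilon$ the proof of Lemma 4 does not use the repetition code and needs only $q>2^{1/\gamma}$. The applications of Lemma 2 lose at most $(\mu n_l+n)/\log_2q$ dimensions in total.

### D. Stronger Local Codes

The method of [6] can use any local decoding radius $\lambda$, and its proof then yields the radius $d/(2-\lambda/n_l)$. Since local codes may be decodable almost up to $\rho$, we determine what this can achieve. For $0\le\lambda\le\rho$, define
$$\tau^*(\lambda)=\min_{m_0\le m\le\mu}\max\{m\lambda,\ J(mn_l,d_m)\}.$$

For the lower bound, we must extend the seed to a local code that still has small lists. The partition argument in the next proof follows Chen and Zhang [16]. We apply it modulo a prescribed subcode.

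**Lemma 5.** *Let $\varepsilon\in(0,1)$ and $L=\lceil2/\varepsilon\rceil$. Let $n_l$ be sufficiently large in terms of $\varepsilon$, and let $q\ge2^{n_l+1}$. Suppose $\mathcal S\subseteq\mathbb F_q^{n_l}$ is linear, with distance at least $\rho$ and $\dim\mathcal S\le\varepsilon n_l/(4L)$. Then there is a linear $[n_l,r]$ MDS code $\mathcal D\supseteq\mathcal S$ such that every ball of radius $\rho-1-\varepsilon n_l$ meets at most $L$ cosets of $\mathcal S$ in $\mathcal D$.*

*Proof:* The Singleton bound gives $\dim\mathcal S\le r$. Let $\mathcal D$ be spanned by $\mathcal S$ and the rows of a uniformly random $(r-\dim\mathcal S)\times n_l$ matrix $G$. A basis of $\mathcal S$ stays independent on any $r$ positions. So $\mathcal D$ fails to be an $[n_l,r]$ MDS code with probability at most $\binom{n_l}{r}/(q-1)\le1/2$.

Suppose a ball of the stated radius, with center $w$, meets $L+1$ cosets. Then there are words $c_j=x_jG+s_j$ for $0\le j\le L$, with distinct $x_j$ and with $s_j\in\mathcal S$, each agreeing with $w$ in at least $r+\varepsilon n_l$ positions. Let $I_i$ be the set of $j$ for which $c_j$ agrees with $w$ in position $i$. For $P\subseteq\{0,\dots,L\}$, put
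$$\omega(P)=\sum_{i=1}^{n_l}(|I_i\cap P|-1)^+,\qquad\theta=r+\varepsilon n_l/2 .$$
The full index set has $\omega\ge(L+1)(r+\varepsilon n_l)-n_l\ge\theta L$. Choose a minimal $P$ with $|P|\ge2$ and $\omega(P)\ge\theta(|P|-1)$. Every nonempty proper subset $P'$ then satisfies $\omega(P')\le\theta(|P'|-1)$. After a translation, $x_j=0$ and $s_j=0$ for the smallest $j\in P$.

Among the $x_j$ with $j\in P$, choose a basis $z_1,\dots,z_y$ of their span. For $0\le g\le y$, let $P_g$ consist of the $j\in P$ for which $g$ is the least index with $x_j\in\operatorname{span}(z_1,\dots,z_g)$. These nonempty proper subsets partition $P$, and vectors taken from different parts are affinely independent. Hence the spaces $X_i=\operatorname{span}\{x_j-x_{j'}:j,j'\in I_i\cap P\}$ satisfy
$$\sum_i\dim X_i\ge\omega(P)-\sum_{g=0}^{y}\omega(P_g)\ge\theta y .$$

Column $G_i$ of $G$ obeys $(x_j-x_{j'})G_i=s_{j',i}-s_{j,i}$ for all $j,j'\in I_i\cap P$. For fixed $P$, $(I_i)$ and $(x_j,s_j)_{j\in P}$, these equations hold with probability at most $q^{-\theta y}$. The numbers of choices are at most

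- $2^{(L+1)(n_l+1)}\le q^{L+1}$ for $P$ and the $I_i$;
- $q^{y(r+L)}$ for the $x_j$, which have rank $y$;
- $q^{L\dim\mathcal S}\le q^{\varepsilon n_l/4}$ for the $s_j$.

Summing over $1\le y\le L$, a bad ball exists with probability at most $Lq^{2L+1-\varepsilon n_l/4}$. For large $n_l$ this is less than $1/2$. $\blacksquare$

**Theorem 3 (Prescribed Local Radius).**

*(a) Let $\mathcal C$ be in the class, and suppose its local codes have list size at most $\ell_l$ at radius $\lambda$. Then, for $0\le t<\tau^*(\lambda)$,*
$$\ell(\mathcal C,t)\le\max\big\{\mu\ell_l,\ (1-t/\tau^*(\lambda))^{-2}\big\}^{k/r}.$$

*(b) For every $\varepsilon\in(0,1)$ there are $\nu>0$ and $M_0$ such that the following holds. Let $n_l\ge M_0$, let $0\le\lambda\le\rho-1-\varepsilon n_l$, and let $q>2^n$ be a power of two. Then the class contains a linear code $\mathcal C$ over $\mathbb F_q$ with*
$$\ell(\mathcal C_{H_j},\lambda)\le3\varepsilon^{-3}\ \text{ for all }j,\qquad\ell\big(\mathcal C,\tau^*(\lambda)+2\varepsilon n\big)\ge2^{\nu n_l^\nu}.$$

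*Proof:* (a) We follow the proof of Theorem 1. If $J(mn_l,d_m)\ge\tau^*(\lambda)$, we use (4). Otherwise $m\lambda>t$, so each word of a set attaining $B_m$ is within distance $\lambda$ of the center on one of its $m$ repair sets. This gives $B_m\le m\ell_lB_{m-1}$.

(b) Let $m$ attain the minimum defining $\tau^*(\lambda)$. Put
$$e=\min\{n_l,\ \tau^*(\lambda)/m+\varepsilon n_l\},\qquad D=2e-e^2/n_l .$$
Then $J(n_l,D)=e\ge\lambda+\varepsilon n_l$ and $D\ge d_m/m$. With $L=\lceil2/\varepsilon\rceil$, take $\mathcal S$ from Lemma 4 with $M=n_l$, $b=1$ and accuracy $\varepsilon/(4L)$. Extend it to $\mathcal D$ by Lemma 5.

By Lemma 1, each coset of $\mathcal S$ has at most $(1-\lambda/e)^{-2}\le\varepsilon^{-2}$ words in a ball of radius $\lambda$. Thus $\ell(\mathcal D,\lambda)\le L\varepsilon^{-2}\le3\varepsilon^{-3}$.

Repeat $\mathcal S$ on $m$ repair sets as in Theorem 2(a), and apply Lemma 3 with every local code equal to $\mathcal D$. The repeated list lies in a ball of radius at most $m(e+\varepsilon n_l)\le\tau^*(\lambda)+2\varepsilon n$. $\blacksquare$

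Finally, take $\lambda=\rho$ in the limit of Section III-B. For optimal LRCs we minimize $\max\{y\delta_l,J(y,\delta)\}$. The first term increases, the second decreases, and they cross at $y=\delta/(2\delta_l-\delta_l^2)$. Hence
$$\frac{\tau_L(\rho)}{n}\to\max\Big\{1-\sqrt{1-\delta},\ \frac{\delta}{2-\delta_l}\Big\}.$$
By Theorem 3(b), even local codes that approach capacity guarantee no more than this.

For PMDS codes, the minimizer in (7) already has an error fraction $x\ge\sqrt{\delta_l}>\delta_l$ on each affected repair set. Stronger local codes therefore leave the limit (7) unchanged.
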